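# Instance-Optimal Gaussian Embedding with One Observation on Any Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian embedding learns a low-dimensional representation from dependent vectors observed on the nodes of a known graph. Yu, Yang, Zhao, Kolar and Wang [24] showed that a rank-$r$ embedding of $p$-dimensional data on $m$ nodes can be learned from one observation with error $O(\sqrt{rp/m})$, provided that the dependence is weak and the Hessian is well conditioned. We remove both conditions and determine the order of the error for every graph and every valid parameter. First, we show that their convex estimator obeys an explicit bound in all unitarily invariant norms, with no logarithmic factor and no minimum sample size. The bound depends on the eigenvalues of the parameter and of the observed Hessian, and it improves under strong dependence. Second, for isotropic noise and $r\le p/3$, we show that with high probability no estimator beats this random bound by more than a constant factor, even if it knows the eigenvalues of the parameter. Third, we show that the non-convex formulation with weight decay has no spurious second-order critical point, however ill-conditioned the Hessian is.

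## 1 Introduction

An exponential family embedding [18] describes a vector $x_j\in\mathbb R^p$ at each of the $m$ nodes of a known graph through its conditional law given the neighboring vectors. In the Gaussian case the conditional mean is $M^*$ times the sum of the neighbors. The matrix $M^*=V^*V^{*\top}$ has rank $r$ and is shared by all nodes. The task is to estimate it from one vector per node.

Yu et al. [24] proved that nuclear norm regularized least squares satisfies $\|\hat M-M^*\|_F=O_P(\sqrt{rp/m})$ when $m\gtrsim p$. Their assumption (EC) bounds the eigenvalues of the expected Hessian from both sides. Their assumption (SC) bounds, by a constant $\rho_0$, the spectral norms of the adjacency matrix $A$ and of the square root of the joint covariance. They suggested that estimation breaks down once $\rho_0$ exceeds $m^{1/4}$. They obtained the same rate for gradient descent on the factor $V$, by a proof that needs $m\gtrsim p^2$.

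These assumptions exclude graphs with growing degrees and fields with long-range correlation. We assume only that the conditional covariances of single nodes are comparable to a common multiple of the identity. Our contributions are as follows.

**1)** Let $\mu_a$ be the $a$-th largest eigenvalue of $M^*$, and let $h_a$ be that of the observed Hessian $XA^2X^\top$, where $X=(x_1,\dots,x_m)$. At unit noise level, the estimator of [24] satisfies, with probability at least $1-e^{-p}$,
$$
\|\hat M-M^*\|_F^2\lesssim\sum_{a=1}^r\min\Big\{\mu_a^2,\ \frac{p}{\|A\|_F^2+h_a}\Big\}. \tag{1.1}
$$
The corresponding bound holds in every unitarily invariant norm. For an unweighted graph the right side is never larger than $rp/m$. On a nearly critical chain with $r$ fixed, it is $O_P(p/m^2)$.

**2)** We prove a matching lower bound for every graph and every spectrum $(\mu_a)$, when the noise is isotropic, $r\le p/3$, and the eigenvectors are uniformly random. It compares the error of an arbitrary estimator with the right side of (1.1) on the same realization. As a consequence we obtain the minimax rate on every graph. There is no transition at $m^{1/4}$: on a $d$-regular graph, uniformly consistent estimation of $dM^*$ in spectral norm is possible exactly when $pd=o(m)$.

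**3)** For any search rank $k\ge r$, every second-order critical point of the factored objective with weight decay yields $\hat M$. Gradient descent therefore attains (1.1) from almost every starting point, with no condition relating $m$ to $p$.

### 1.1 Related Work

**Exponential family embedding.** The model is due to Rudolph et al. [18]. The closest work is [24], whose convex estimator we keep. We know of no later improvement of its guarantees for this model.

**Graphical model.** Gaussian embedding is a multivariate conditional autoregression [14], and its loss is a form of Besag's pseudo-likelihood [2]. Verzelen [22] proved oracle inequalities and minimax bounds for conditional least squares on scalar stationary lattice fields. His upper bounds grow with the largest eigenvalue of the joint covariance. Dagan et al. [6] bounded the one-sample error for Ising models of bounded width by a metric entropy. For directed autoregressions, Simchowitz et al. [19] and Zheng and Cheng [25] showed that slow mixing need not hurt least squares. We borrow from this line of work the idea of normalizing the score by the observed Hessian. Its proofs use martingales and carry logarithmic factors. An undirected graph has no time ordering, and we use the ordering of the eigenvalues of $A$ instead.

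**Low rank matrix estimation.** The analysis in [24] rests on restricted strong convexity [17], which uses only the smallest curvature. Rank and landscape guarantees for nuclear norm regularization are known under restricted isometry or restricted conditioning [11, 15, 16]. Those hypotheses fail here, because the condition number is unbounded even along rank-one directions. Like McRae [15], we bound the rank by counting eigenvalues of a dual certificate. Our treatment of rank-deficient critical points is the standard one for the Burer–Monteiro factorization [5, 9]. Ma and Wu [13] studied minimax rates in unitarily invariant norms, and Wahl [23] used priors on the orthogonal group to prove spectrum-dependent lower bounds for principal components. Those results concern expected risk. Our lower bound is a random quantity, and Section 5 shows that it cannot be replaced by its analogue for the expected Hessian.

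## 2 Background

Let $A\in\mathbb R^{m\times m}$ be the adjacency matrix of the context graph. Weights are allowed, so $A$ is any symmetric matrix with nonnegative entries and zero diagonal. Isolated nodes carry no information about $M^*$, and we delete them. For an unweighted graph, $\|A\|_F^2$ is twice the number of edges and is at least $m$.

**Gaussian embedding.** The columns of $X\in\mathbb R^{p\times m}$ satisfy
$$
x_j\mid (x_k)_{k\ne j}\ \sim\ N\Big(M^*\sum_k A_{jk}x_k,\ \Sigma_j\Big). \tag{2.1}
$$
The covariances $\Sigma_j\succ0$ are unknown. The parameter $M^*=V^*V^{*\top}$, with $V^*\in\mathbb R^{p\times r}$, has nonzero eigenvalues $\mu_1\ge\dots\ge\mu_r$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_j(\cdot)$ for the $j$-th largest singular value, and $\|v\|_J=(v^\top Jv)^{1/2}$. The symbol $|||\cdot|||$ denotes a unitarily invariant norm on $p\times p$ matrices, such as the spectral, Frobenius or nuclear norm. The vector $X_{\rm col}$ stacks the columns of $X$. For an orthogonal projector $P$ we put $P^\perp=I-P$.

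## 3 Gaussian Embedding Model

As in [24], we assume that (2.1) are the conditionals of a joint law $X_{\rm col}\sim N(0,\Sigma_{\rm col})$ with $\Sigma_{\rm col}\succ0$. We then call the model *valid*. Validity includes the classical symmetry condition of [14], whose consequences we now record.

**Proposition 3.1.** *Let $\mathbf\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ and $K=I-A\otimes M^*$. In a valid model, $\mathbf\Sigma$ commutes with $K$, $\Sigma_{\rm col}=K^{-1}\mathbf\Sigma$, and $\mu_1\|A\|<1$. Moreover, every $\Sigma_j$ commutes with $M^*$.*

**Example 3.2.** If $\Sigma_j=\sigma^2I$ for all $j$, the model is valid exactly when $\mu_1\|A\|<1$, and $\|\Sigma_{\rm col}\|=\sigma^2/(1-\mu_1\|A\|)$. Assumption (SC) keeps $\mu_1\|A\|$ away from the critical value $1$. We allow it to be arbitrarily close.

### 3.1 Estimation Procedures

Put $H=XA^2X^\top$ and $S=XAX^\top$. We use the loss of [24] without the factor $1/m$. For symmetric $M$ it is
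$$
\mathcal L(M)=\tfrac12\|X-MXA\|_F^2=\tfrac12\|X\|_F^2-\langle S,M\rangle+\tfrac12\operatorname{tr}(MHM).
$$

**Convex relaxation.** The estimator $\hat M$ solves
$$
\min_{M\succeq0}\ \mathcal L(M)+\lambda\|M\|_*. \tag{3.1}
$$
On the feasible set $\|M\|_*=\operatorname{tr}M$, so the gradient of the objective is
$$
\Gamma(M)=\tfrac12(HM+MH)-S+\lambda I .
$$
We call $Z\succeq0$ *stationary* if $\Gamma(Z)Z=0$. The minimizers of (3.1) are exactly the stationary matrices with $\Gamma(Z)\succeq0$.

**Non-convex optimization.** For a search rank $k\ge r$, we consider
$$
\min_{V\in\mathbb R^{p\times k}}\ f(V)=\mathcal L(VV^\top)+\lambda\|V\|_F^2, \tag{3.2}
$$
and the iteration $V^{(t+1)}=V^{(t)}-\eta\nabla f(V^{(t)})$. The weight decay term is absent in [24]. Since $\nabla f(V)=2\Gamma(VV^\top)V$, the matrix $VV^\top$ is stationary at every critical point.

## 4 Theoretical Result

We first determine the error of the convex estimator. We then show that the non-convex procedure finds the same matrix. The proofs are in Appendix A.

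### 4.1 Convex Relaxation

**Assumption NC.** There are $\sigma>0$ and $\gamma\in(0,1]$ such that $\gamma\sigma^2I\preceq\Sigma_j\preceq\sigma^2I$ for all $j$.

This noise condition restricts neither the graph nor the strength of the dependence. Fix a confidence parameter $q\ge p$ and set
$$
\lambda=\Lambda\sigma^2\sqrt{q\,(\|A\|_F^2+q\|A\|^2)},\qquad \Lambda\ge\Lambda_0, \tag{4.1}
$$
where $\Lambda_0$ is a sufficiently large constant depending only on $\gamma$. Throughout, $c$ and $C$ are positive constants depending only on $\gamma$, while $C_\Lambda$ may also depend on $\Lambda$.

Replacing $(X,A,M^*)$ by $(X/\sigma,\ A/\|A\|,\ \|A\|M^*)$ reduces everything to the case $\sigma=\|A\|=1$. We use this normalization in the next two lemmas and in the appendix, together with the notation
$$
\tau=\|A\|_F^2+q,\qquad \bar H=H+qI,\qquad \delta=\tfrac12\sqrt{q/\tau}.
$$
Let $P$ project onto the eigenvectors of $M^*$ with eigenvalue greater than $\delta$, and let $r_0\le r$ be its rank. The first lemma contains all the probability needed for the upper bounds.

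**Lemma 4.1.** *In a valid model satisfying (NC), there is $L=L(\gamma)\ge1$ such that the following hold with probability at least $1-e^{-q}$, for both $M=M^*$ and $M=M^*P$ and for all $v\in\mathbb R^p$:*

- *(a) $\bar H\succeq(\tau/L)I$;*
- *(b) $\|(I-M)^{1/2}\bar H^{1/2}\|^2\le L\tau$;*
- *(c) $\|(S-M\bar H)v\|\le L\sqrt q\,\|v\|_{\bar H}$;*
- *(d) $\|P^\perp HPv\|\le L\sqrt q\,\|v\|_{\bar H}$.*

Near criticality, $H$ need not concentrate. Part (b) says that it can be large only in directions where $M^*$ is nearly critical. Part (c) bounds the score relative to the observed curvature, with no logarithmic loss. These properties force every stationary matrix to have low rank.

**Lemma 4.2.** *On the event of Lemma 4.1, every stationary $Z$ has the following properties: $\|Z\|\le C$; the quadratic form of $H$ is positive definite on $\operatorname{range}Z$; and the quadratic form of $\Gamma(Z)$ is positive definite on $\operatorname{range}P^\perp$. Consequently $\operatorname{rank}Z\le r_0$, and $\Gamma(Z)\succeq0$ if $\operatorname{rank}Z=r_0$.*

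We return to the original units. Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$, and define
$$
\varepsilon_a=\min\Big\{\mu_a,\ \sqrt{\frac{q}{\|A\|_F^2+h_a/\sigma^2}}\Big\},\qquad
\mathcal E_q=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_r,0,\dots,0)\in\mathbb R^{p\times p}.
$$

**Theorem 4.3.** *Consider any graph and any valid model satisfying (NC), and choose $\lambda$ by (4.1). With probability at least $1-e^{-q}$, problem (3.1) has a unique solution $\hat M$, its rank is at most $r$, and*
$$
|||\hat M-M^*|||\le C_\Lambda\,|||\mathcal E_q|||
$$
*for all unitarily invariant norms simultaneously.*

Assumption (NC) enters only through Lemma 4.1. The remark at the end of Appendix A.2 shows that the lemma also holds under the assumptions of [24], so their rate is recovered in their setting as well.

The next theorem shows that $\mathcal E_q$ is the true order of the error. No lower bound can hold at a single fixed $M^*$, since an estimator may output that matrix. We therefore fix the eigenvalues and draw the eigenvectors at random.

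**Theorem 4.4.** *Let $\Sigma_j=\sigma^2I$ and $1\le r\le p/3$. Fix any graph and any $D=\operatorname{diag}(\mu_1,\dots,\mu_r)\succ0$ with $\mu_1\|A\|<1$. Let $M^*=UDU^\top$, where $U$ is uniform among $p\times r$ matrices with orthonormal columns. Let $\tilde M$ be any estimator, possibly depending on $A$, $\sigma$ and $D$. With probability at least $1-3e^{-p}$ over $(U,X)$,*
$$
|||\tilde M-M^*|||\ge c\,|||\mathcal E_p|||
$$
*for all unitarily invariant norms simultaneously, where $c>0$ is an absolute constant.*

In this setting, with $q=p$ and $\Lambda=\Lambda_0$, the two theorems give
$$
|||\hat M-M^*|||\le C\,|||\tilde M-M^*|||
$$
with probability at least $1-4e^{-p}$, for any competitor $\tilde M$. They also give the minimax rate on each graph.

**Corollary 4.5.** *Let $\psi_q=\min\{\sqrt q/\|A\|_F,\ 1/\|A\|\}$. On the event of Theorem 4.3,*
$$
\|\hat M-M^*\|\le C_\Lambda\psi_q,\qquad \|\hat M-M^*\|_F\le C_\Lambda\sqrt r\,\psi_q .
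$$
*Conversely, let $p\ge3$, $1\le r\le p$ and $\Sigma_j=\sigma^2I$. For every graph and every estimator, there is a valid $M^*$ of rank at most $r$ for which the two errors are at least $c\psi_p$ and $c\sqrt r\,\psi_p$ with probability at least $3/4$.*

### 4.2 Non-convex Optimization

**Subspace distance.** For $V\in\mathbb R^{p\times r}$, let $d(V,V^*)=\min_O\|V-V^*O\|_F$, where $O$ ranges over orthogonal matrices.

**Initialization.** No spectral initialization is needed. A point is *second-order critical* if the gradient of $f$ vanishes there and the Hessian of $f$ is positive semidefinite. Every such point turns out to be a global minimizer.

**Theorem 4.6.** *Under the conditions of Theorem 4.3, and on the same event, the following hold for every $k\ge r$.*

1. *Every second-order critical point $V$ of (3.2) satisfies $VV^\top=\hat M$. If $k=r$, then $d^2(V,V^*)\le C_\Lambda\mu_r^{-1}\sum_{a\le r}\varepsilon_a^2$.*
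2. *For every bounded set of starting points there is $\eta_0>0$, depending on this set and on $f$, with the following property. For each $\eta<\eta_0$ and Lebesgue almost every $V^{(0)}$ in the set, gradient descent converges to such a point.*
3. *If $k=r$ and $\mu_r\ge C_\Lambda\sqrt q/\|A\|_F$, this convergence is eventually linear.*

## 5 Examples

We evaluate the bounds on several context structures, with $\Sigma_j=I$. Let $\alpha_1\ge\dots\ge\alpha_m$ be the eigenvalues of $A/\|A\|$.

**Regular graphs.** A $d$-regular graph has $\|A\|=d$ and $\|A\|_F^2=md$. The natural parameter is $dM^*$, whose eigenvalues lie in $[0,1)$. By Corollary 4.5, its minimax error in spectral norm is of order $\min\{1,\sqrt{pd/m}\}$. For instance, the $\omega$-nearest neighbor structure on a cycle is learnable for all $\omega=o(m/p)$, however large $\|\Sigma_{\rm col}\|$ is.

**Chain and lattice.** Fix $r$, and let the columns of $U$ be the top $r$ eigenvectors of $M^*$. By Proposition 3.1, $U^\top X$ is itself a Gaussian embedding model in dimension $r$. Apply inequality (A.2) below to it, with any fixed confidence parameter $q'\ge r$. In normalized units, with probability at least $1-e^{-q'}$,
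$$
h_r+q'\ \ge\ c\sum_{i>Cq',\ \alpha_i>0}\frac{\alpha_i^2}{1-\alpha_i\mu_r}.
$$
The chain has $1-\alpha_i\le Ci^2/m^2$, and the square lattice has $1-\alpha_i\le Ci/m$. Substituting gives the following rates.

| Structure | Regime | $\max_a\varepsilon_a$ |
|---|---|---|
| Chain or lattice | any valid $M^*$ | $O(\sqrt{q/m})$ |
| Lattice | $1-\mu_r\lVert A\rVert\le m^{-1}$ | $O_P(\sqrt{q/(m\log m)})$ |
| Chain | $1-\mu_r\lVert A\rVert\le m^{-2}$ | $O_P(\sqrt q/m)$ |

**Complete graph.** Here $\alpha_1=1$ and all other $\alpha_i$ equal $-1/(m-1)$. In normalized units, take $r=2$ and $q=p\ge6$, and let $\mu_1=\mu_2\to1$. Two eigenvalues of $\mathbb EH$ diverge, which would suggest a vanishing error. However, the divergence comes from a single rank-one term of $H$, and (G1) below gives $h_2\le Cp$ with high probability. Thus $\varepsilon_1\to0$ while $\varepsilon_2\ge c$. By Theorem 4.4, no estimator has vanishing error.

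## 6 Conclusion

Gaussian embedding can be learned from one observation without weak dependence. On every graph the convex estimator attains an error described by the eigenvalues of the observed Hessian, and gradient descent on the factored problem finds that estimator. For isotropic noise and $r\le p/3$, this error is optimal for each spectrum.

Our constants depend on the noise ratio $\gamma$, and the choice of $\lambda$ uses $\sigma$ and $\gamma$. We do not bound the number of gradient steps before the linear phase begins. The proofs use Gaussianity throughout, and other exponential families are not covered.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

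[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[6] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[7] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[8] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 1959.

[9] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[11] Q. Li, Z. Zhu, G. Tang. Geometry of factored nuclear norm regularization. arXiv:1704.01265.

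[12] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[13] Z. Ma, Y. Wu. Volume ratio, sparsity, and minimaxity under unitarily invariant norms. arXiv:1306.3609.

[14] K. V. Mardia. Multi-dimensional multivariate Gaussian Markov random fields with application to image processing. *J. Multivariate Anal.*, 1988.

[15] A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

[16] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[17] S. Negahban, M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 2011.

[18] M. Rudolph, F. Ruiz, S. Mandt, D. Blei. Exponential family embeddings. *NIPS*, 2016.

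[19] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[20] T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.

[21] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[22] N. Verzelen. Adaptive estimation of stationary Gaussian fields. *Ann. Statist.*, 2010.

[23] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

[24] M. Yu, Z. Yang, T. Zhao, M. Kolar, Z. Wang. Provable Gaussian embedding with one observation. *NeurIPS*, 2018. arXiv:1810.11098.

[25] Y. Zheng, G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.

## Appendix A. Technical proofs

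We use four standard facts.

**(G1)** Let $W$ be a centered Gaussian matrix with $p$ rows and $\operatorname{Cov}(W_{\rm col})\preceq bI$, and let $T$ be a fixed matrix. With probability at least $1-e^{-s}$,
$$
\|WT\|\le\sqrt b\,\big(\|T\|_F+(\sqrt p+\sqrt{2s})\|T\|\big).
$$
For independent entries the mean is bounded by the Chevet–Gordon inequality [7]. Jensen's inequality extends that bound to smaller covariances, and Gaussian concentration [4] gives the tail.

**(G2)** Let $\xi,\zeta$ be jointly Gaussian centered vectors with $\operatorname{Cov}\xi\preceq aI$, $\operatorname{Cov}\zeta\preceq bI$ and $\mathbb E\|\zeta\|^2\le t$. With probability at least $1-2e^{-s}$,
$$
|\langle\xi,\zeta\rangle-\mathbb E\langle\xi,\zeta\rangle|\le2\sqrt{ats}+2\sqrt{ab}\,s .
$$
This is the tail bound for Gaussian quadratic forms [4]. Indeed, writing $\xi=T_1g$ and $\zeta=T_2g$ with $g$ standard, we have $\|T_1^\top T_2\|_F^2\le at$ and $\|T_1^\top T_2\|^2\le ab$.

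**(G3)** The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The spectral norm of a matrix is at most twice the maximum of the absolute value of its bilinear form over such nets. For a symmetric matrix the quadratic form suffices.

**(G4)** If $Y$ has full column rank and $x$ is a unit vector, then
$$
x^\top(Y^\top Y)^{-1}x=\operatorname{dist}(Yx,\,Yx^\perp)^{-2},
$$
where $Yx^\perp$ is the image of the hyperplane orthogonal to $x$. This Schur complement identity is a familiar tool for smallest singular values [12, 20].

### A.1 Proof of Proposition 3.1

The conditionals (2.1) determine the blocks of the precision matrix and give $\Sigma_{\rm col}^{-1}=\mathbf\Sigma^{-1}K$. This matrix is symmetric, so $\mathbf\Sigma$ and $K$ commute. It is positive definite, so $K\succ0$. By the Perron–Frobenius theorem, $\|A\|$ is an eigenvalue of $A$, and hence $\mu_1\|A\|<1$.

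For an edge $(j,k)$, commutation gives $\Sigma_jM^*=M^*\Sigma_k$ and $\Sigma_kM^*=M^*\Sigma_j$. Therefore $\Sigma_j$ commutes with $(M^*)^2$, and so with its positive semidefinite square root $M^*$. ∎

### A.2 Proof of Lemma 4.1

Let $\phi_i$ be orthonormal eigenvectors of $A$, with eigenvalues $1=\alpha_1\ge\dots\ge\alpha_m\ge-1$. Define
$$
z_i=XA\phi_i,\qquad w_i=(X-M^*XA)\phi_i,\qquad \Psi_i=\alpha_i^2(I-\alpha_iM^*)^{-1}.
$$
Then $H=\sum_iz_iz_i^\top$ and $S-M^*H=\sum_iw_iz_i^\top$.

Proposition 3.1 and (NC) give $\gamma K^{-1}\preceq\Sigma_{\rm col}\preceq K^{-1}$ and $K\Sigma_{\rm col}K\preceq K\preceq2I$. Hence the joint covariances satisfy
$$
\gamma\operatorname{diag}(\Psi_i)\preceq\operatorname{Cov}\big((z_i)_i\big)\preceq\operatorname{diag}(\Psi_i),\qquad \operatorname{Cov}\big((w_i)_i\big)\preceq2I. \tag{A.1}
$$

Let $n=\lceil C_0q\rceil$, where $C_0=C_0(\gamma)$ is large. We treat the indices $i\le n$ and $i>n$ separately, with $i\le m$ always understood. Put $\Psi_*=\Psi_n$ if $n\le m$ and $\alpha_n>0$, and $\Psi_*=0$ otherwise. Define
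$$
B=n(\Psi_*+I)+\sum_{i>n}\Psi_i .
$$
For $\mu\in[0,1)$, the function $\alpha^2/(1-\alpha\mu)$ is increasing on $[0,1]$, is at most $1$ on $[-1,0]$, and is at least $\alpha^2/2$ on $[-1,1]$. It follows that
$$
\Psi_i\succeq\Psi_*\ \ (i\le n),\qquad \Psi_i\preceq B/n\ \ (i>n),\qquad B\succeq\max\{n,\tau/2\}\,I .
$$
We use fewer than ten events below. The constants are chosen so that each fails with probability at most $e^{-q}/10$.

**Step 1: part (a).** Suppose $\Psi_*\ne0$. By (A.1), the matrix $W=(\gamma\Psi_*)^{-1/2}[z_1,\dots,z_n]$ has the law of a standard Gaussian matrix plus an independent shift. Condition on the shift.

For a unit vector $x$, the vector $W^\top x$ is independent of the subspace $W^\top x^\perp$. Its squared distance to that subspace therefore stochastically dominates $\chi^2_{n-p+1}$, and it exceeds $n/4$ except with probability $e^{-cn}$. By (G4) and (G3), $\|(WW^\top)^{-1}\|\le8/n$ except with probability $9^pe^{-cn}$. Thus
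$$
\sum_{i\le n}z_iz_i^\top\succeq\frac{\gamma n}8\Psi_* .
$$
This is trivially true if $\Psi_*=0$.

Next fix $v$ with $\|v\|_B=1$. The vector $\zeta=(v^\top z_i)_{i>n}$ has covariance at most $I/n$, and $\mathbb E\|\zeta\|^2\le1$. Apply (G2) with $\xi=\zeta$ and $s=10q$, and then (G3). For $C_0$ large this gives
$$
\sum_{i>n}z_iz_i^\top\succeq\gamma\sum_{i>n}\Psi_i-\frac\gamma{16}B .
$$
Adding the two bounds yields $H+nI\succeq\gamma B/16$. Therefore
$$
\bar H\succeq cB, \tag{A.2}
$$
which proves (a).

**Step 2: part (c) for $M^*$.** By (G1), the matrix with columns $(w_i)_{i\le n}$ has norm at most $C\sqrt q$. Hence, for all $v$,
$$
\Big\|\sum_{i\le n}w_iz_i^\top v\Big\|\le C\sqrt q\,\|v\|_H .
$$

Since $K\Sigma_{\rm col}=\mathbf\Sigma$, we have $\mathbb Ew_iz_i^\top=\alpha_i\sum_j\phi_i(j)^2\Sigma_j$. Each of these matrices has norm at most $1$, and their sum over all $i$ is $\sum_jA_{jj}\Sigma_j=0$. So $R=\sum_{i>n}w_iz_i^\top$ satisfies $\|\mathbb ER\|\le n$, and $\|(\mathbb ER)B^{-1/2}\|\le\sqrt n$.

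For a unit vector $u$, apply (G2) to $\xi=(u^\top w_i)_{i>n}$ and the vector $\zeta$ of Step 1, with $s=10q$. By (G3), $\|(R-\mathbb ER)B^{-1/2}\|\le C\sqrt q$. Together with (A.2), these bounds give $\|(S-M^*H)v\|\le C\sqrt q\|v\|_{\bar H}$. Part (c) follows because $\|qM^*v\|\le\sqrt q\|v\|_{\bar H}$.

**Step 3: part (b), and the matrix $M^*P$.** Since $(1-\mu)/(1-\alpha\mu)\le1$, the Gaussian matrix $(I-M^*)^{1/2}X$ has covariance at most $I$. By (G1), $\|(I-M^*)^{1/2}XA\|^2\le C\tau$, which proves (b) for $M^*$.

As $\delta\le1/2$, we have $I-M^*P\preceq2(I-M^*)$, so (b) also holds for $M^*P$. Part (b) for $M^*P$ implies
$$
\|P^\perp\bar HP^\perp\|\le L\tau . \tag{A.3}
$$
Consequently $\|M^*P^\perp\bar Hv\|\le C\delta\sqrt\tau\|v\|_{\bar H}\le C\sqrt q\|v\|_{\bar H}$. This gives (c) for $M^*P$, after enlarging $L$.

**Step 4: part (d).** By Proposition 3.1, $\Sigma_{\rm col}$ commutes with $I\otimes P$. Hence $PX$ and $P^\perp X$ are independent. The covariance of $P^\perp X$ is at most $2I$.

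Condition on $PX$, and let $O$ be an orthonormal basis of the range of $AX^\top P$. It has at most $p$ columns, so (G1) gives $\|P^\perp XAO\|\le C\sqrt q$. Thus $\|P^\perp HPv\|\le C\sqrt q\|Pv\|_H$. Finally, (A.3) and (a) give $\|Pv\|_H\le\|v\|_H+C\sqrt\tau\|v\|\le C\|v\|_{\bar H}$. ∎

*Remark.* Suppose instead that (EC) and (SC) of [24] hold on an unweighted graph and that $m\ge Cq$. Take $\sigma=1$, and let the constants depend on those assumptions. Then $\|A\|\asymp1$, and $\|A\|_F^2$ and all eigenvalues of $\mathbb EH$ are of order $m$. Also $P^\perp(\mathbb EH)P=0$. Facts (G2) and (G3) give $\|H-\mathbb EH\|+\|S-M^*H\|\le C\sqrt{qm}$, from which (a)–(d) follow. So Theorems 4.3 and 4.6 hold in that setting too.

### A.3 Proof of Lemma 4.2

We begin with a bound for Lyapunov equations. Its first inequality is a form of the matrix arithmetic–geometric mean inequality [3].

**Lemma A.1.** *Let $J\succ0$ and $JR+RJ=WJ^{1/2}$. Then $\|J^{1/2}R\|\le\|W\|/2$. If the columns of $O$ are orthonormal eigenvectors of $J$ with eigenvalues at least $h$, then $\|RO\|\le3\|W\|/\sqrt h$.*

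*Proof.* We have $R=\int_0^\infty e^{-tJ}WJ^{1/2}e^{-tJ}\,dt$. The first claim follows from the Cauchy–Schwarz inequality and $\int_0^\infty\|J^{1/2}e^{-tJ}x\|^2dt=\|x\|^2/2$. For the second, integrate $\|J^{1/2}e^{-tJ}O\|\le t^{-1/2}e^{-th/2}$. ∎

Put $M=M^*P$ and $N=S-M\bar H$. No constant in this proof depends on $\Lambda$.

**Step 1: the action of $Z$ on its range.** We claim that
$$
\|Z\|\le C,\qquad\text{and}\qquad \|y\|_{\bar H}^2\le2\|y\|_H^2,\quad \|Zy\|_{\bar H}\le C\|y\|_{\bar H}\quad\text{for }y\in\operatorname{range}Z. \tag{A.4}
$$
We may assume $Z\ne0$. By (b) and (c), the matrix $E=H-S=(I-M)\bar H-N-qI$ satisfies $\|Ev\|\le3L\sqrt\tau\|v\|_{\bar H}$. Let $H_0,E_0,Z_0$ be the compressions of $H,E,Z$ to $\operatorname{range}Z$. Stationarity gives
$$
H_0Z_0+Z_0H_0=2(H_0-E_0-\lambda I).
$$
Evaluate this identity at a unit eigenvector of $H_0$ with eigenvalue $h$. The left side is nonnegative, so $\lambda\le h+3L\sqrt{\tau(h+q)}$. Since $\lambda=\Lambda\sqrt{q\tau}$, taking $\Lambda_0>6L$ forces $h\ge q$. This proves $\|y\|_{\bar H}^2\le2\|y\|_H^2$. It follows that $H_0\succeq\frac{\tau}{2L}I$ and $\|E_0H_0^{-1/2}\|\le C\sqrt\tau$.

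The symmetric matrix $R=I-\lambda H_0^{-1}-Z_0$ solves $H_0R+RH_0=2E_0$. Lemma A.1 gives $\|H_0^{1/2}R\|\le C\sqrt\tau$, and hence $\|R\|\le C$. The matrices $Z_0$ and $\lambda H_0^{-1}$ are positive definite and sum to $I-R$, so both have norm at most $C$. Therefore
$$
H_0^{1/2}Z_0H_0^{-1/2}=I-\lambda H_0^{-1}-H_0^{1/2}RH_0^{-1/2}
$$
has norm at most $C$. This completes the proof of (A.4).

**Step 2: $Z$ is small on $\operatorname{range}P^\perp$.** Let $v$ be a unit vector in $\operatorname{range}P^\perp$, and put $y=Zv$. Since $Mv=0$, the identity $v^\top\Gamma(Z)y=0$ reads
$$
\|y\|_H^2+2\lambda\,v^\top Zv=2v^\top Ny-v^\top HPZy-v^\top HP^\perp Z^2v .
$$
Using (c), (d) and (A.4), we obtain
$$
\tfrac12\|y\|_{\bar H}^2\le C\sqrt q\,\|y\|_{\bar H}-v^\top HP^\perp Z^2v. \tag{A.5}
$$

First take $v$ to be a top eigenvector of $P^\perp Z^2P^\perp$, with eigenvalue $\beta^2=\|ZP^\perp\|^2$. Then $v^\top HP^\perp Z^2v=\beta^2v^\top Hv\ge0$ and $\|y\|=\beta$. So (A.5) and (a) give $\beta^2\le Cq/\tau$.

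For a general $v$, (A.3) now gives $|v^\top HP^\perp Z^2v|\le L\tau\beta^2\le Cq$. Hence (A.5) yields $\|Zv\|_{\bar H}\le C\sqrt q$.

**Step 3: conclusion.** For every unit $v\in\operatorname{range}P^\perp$, Step 2, (c) and (A.3) give
$$
v^\top\Gamma(Z)v=\lambda+v^\top HZv-v^\top Nv\ge(\Lambda-C)\sqrt{q\tau}.
$$
This is positive when $\Lambda_0$ is large. So $\Gamma(Z)$ has at least $p-r_0$ positive eigenvalues. Its kernel contains $\operatorname{range}Z$, which proves the last two assertions of the lemma. ∎

### A.4 Proof of Theorem 4.3

Work on the event of Lemma 4.1, and keep $M=M^*P$ and $N=S-M\bar H$.

A minimizer exists because the objective is at least $\lambda$ times the trace. If $Z_1$ and $Z_2$ are minimizers, then so is their average, and $H^{1/2}(Z_1-Z_2)=0$. The range of $Z_1-Z_2$ lies in the range of the average, on which $H$ is positive definite by Lemma 4.2. Hence $Z_1=Z_2$. Lemma 4.2 also gives $\operatorname{rank}\hat M\le r_0$ and $\|\hat M\|\le C$.

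**Step 1: the dual certificate is bounded.** We first show that
$$
S\succeq-C\sqrt{q\tau}\,I. \tag{A.6}
$$
Let $Sv=-sv$ with $v\neq0$. Put $z=\bar Hv$, $t=\|v\|_{\bar H}$ and $b=\|z\|_M$. By (b), $\|z\|^2\le b^2+L\tau t^2$. Take the inner product of $Mz+Nv=-sv$ with $z$. By (c),
$$
st^2\le-b^2+L\sqrt q\,t\,\big(b+\sqrt{L\tau}\,t\big)\le\big(L^2q/4+L^{3/2}\sqrt{q\tau}\big)t^2 .
$$
This proves (A.6).

Let $\hat\Gamma=\Gamma(\hat M)\succeq0$. A unit eigenvector $v$ of $\hat\Gamma$ with positive eigenvalue satisfies $\hat Mv=0$, so that eigenvalue equals $\lambda-v^\top Sv$. Hence $\|\hat\Gamma\|\le C_\Lambda\sqrt{q\tau}$.

**Step 2: the error in directions of high curvature.** Let $\Delta=\hat M-M$. Since $2S=M\bar H+\bar HM+N+N^\top$, we have
$$
\bar H\Delta+\Delta\bar H=N_1+N_1^\top,\qquad N_1=N+\hat\Gamma-\lambda I+q\hat M .
$$
By (a), (c) and Step 1, $\|N_1\bar H^{-1/2}\|\le C_\Lambda\sqrt q$. We can write $\Delta=R+R^\top$, where $\bar HR+R\bar H=N_1$.

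Let the columns of $O_a$ be the top $a$ eigenvectors of $H$, and put $\nu_a=\sqrt{q/(h_a+q)}$. The two bounds of Lemma A.1 control $R^\top O_a$ and $RO_a$ respectively. Thus there is $C_1=C_1(\gamma,\Lambda)$ such that
$$
\|\Delta O_a\|\le C_1\nu_a\quad(1\le a\le p),\qquad\text{and in particular}\qquad\|\Delta\|\le C_1\sqrt{Lq/\tau}. \tag{A.7}
$$

**Step 3: the singular values of $\Delta$.** We claim that
$$
s_{2(r_0-a)+1}(\Delta)\le C_\Lambda\nu_a\qquad(1\le a\le r_0), \tag{A.8}
$$
where $s_j=0$ for $j>p$. Let $C_2=\max\{4L,16C_1^2\}$. If $h_a+q\le C_2\tau$, the claim follows from the bound on $\|\Delta\|$ in (A.7).

Otherwise write $O=O_a$. By (b), $\|O^\top(I-M)O\|\le L\tau/(h_a+q)\le1/4$. By (A.7), $\|\Delta O\|\le1/4$. So $O^\top MO$ and $O^\top\hat MO$ are both at least $I/2$. For $Z\in\{M,\hat M\}$ define
$$
\Phi(Z)=ZO(O^\top ZO)^{-1}O^\top Z .
$$
The Schur complement $Z-\Phi(Z)$ has rank $\operatorname{rank}Z-a\le r_0-a$. All factors in $\Phi$ have bounded norm, so $\|\Phi(\hat M)-\Phi(M)\|\le C\|\Delta O\|$. Hence $\Delta$ is within $C_\Lambda\nu_a$ of a matrix of rank at most $2(r_0-a)$, which proves (A.8).

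**Step 4: conclusion.** The rank of $\Delta$ is at most $2r_0$, and each even-indexed singular value is at most the preceding one. So (A.8) gives
$$
|||\Delta|||\le C_\Lambda\,|||\operatorname{diag}(\nu_1,\dots,\nu_{r_0},0,\dots,0)||| .
$$
For $a\le r_0$, part (a) gives $\nu_a\le2\sqrt L\,\delta\le2\sqrt L\,\mu_a$ and $\|A\|_F^2+h_a\le(L+1)(h_a+q)$. Hence $\nu_a\le C\varepsilon_a$.

The nonzero eigenvalues of $M^*-M$ are the $\mu_a\le\delta$ with $r_0<a\le r$. For these indices, interlacing and (A.3) give $h_a\le L\tau$, and hence $\mu_a\le C\varepsilon_a$. The triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 4.4

Here $q=p$ and $\gamma=1$, so all constants are absolute. If the estimator is randomized, we condition on its random seed.

Let $\tilde M_r$ be the rank-$r$ truncated singular value decomposition of $\tilde M$, and let $\tilde P$ project onto its column space. Put $Y=\tilde P^\perp U$. The truncation is a best rank-$r$ approximation in every unitarily invariant norm [3], and $\tilde P^\perp(M^*-\tilde M_r)=YDU^\top$. Therefore
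$$
2\,|||\tilde M-M^*|||\ge|||\tilde M_r-M^*|||\ge|||YDU^\top||| . \tag{A.9}
$$
We will bound the singular values of $YD$ from below.

**Step 1: linearizing the posterior.** The normalizing constant of the likelihood depends on $M^*$ only through $D$. So the posterior density of $U$, relative to the uniform law, is proportional to $\exp\{\frac12\operatorname{tr}(DU^\top SU)\}$. In particular, since $2r\le p$, the matrix $Y$ has full column rank almost surely.

We use an auxiliary Gaussian variable, as in the Hubbard–Stratonovich transformation [8]. Let $\bar S=S+\max\{0,-\lambda_{\min}(S)\}I\succeq0$. Let $\Xi$ be an independent $p\times r$ standard Gaussian matrix, and set
$$
Q=\bar S^{1/2}UD^{1/2}+\Xi .
$$
The shift from $S$ to $\bar S$ changes $\operatorname{tr}(DU^\top SU)$ by a quantity that does not depend on $U$. The quadratic terms therefore cancel when we also condition on $Q$. Given $(X,Q)$, the density of $U$ is proportional to
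$$
\exp\langle\Omega,U\rangle,\qquad \Omega=\bar S^{1/2}QD^{1/2}=\bar SUD+\bar S^{1/2}\Xi D^{1/2}.
$$

**Step 2: anti-concentration in one direction.** Let $x\in\mathbb R^r$ be a unit vector determined by $(X,Q)$. Condition on $(X,Q)$ and on $U(I-xx^\top)$. Then $u=Ux$ lies on the unit sphere of
$$
\mathcal W=(Ux^\perp)^\perp=\operatorname{span}(u)\oplus\ker M^*,\qquad\dim\mathcal W=p-r+1 .
$$
Write the projection of $\Omega x$ onto $\mathcal W$ as $\kappa_xb$, where $\kappa_x\ge0$ and $b\in\mathcal W$ is a unit vector. The conditional density of $u$ is proportional to $e^{\kappa_x\langle b,u\rangle}$. Moreover, $\operatorname{dist}(Yx,Yx^\perp)=\operatorname{dist}(u,\mathcal K)$, where $\mathcal K$ is the projection of $\operatorname{range}\tilde P$ onto $\mathcal W$. The subspace $\mathcal K$ is fixed by the conditioning and has dimension at most $r$.

Write $u=\pm\sqrt{1-s^2}\,b+s\omega$. The vector $\omega$ is uniform on the unit sphere of $\mathcal W\cap b^\perp$. The density of $s\in[0,1]$ is proportional to
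$$
s^{p-r-1}\cdot(1-s^2)^{-1/2}\cosh\big(\kappa_x\sqrt{1-s^2}\big).
$$
Let $s_*=\frac12\sqrt{p/(p+\kappa_x)}$. On $[0,s_*]$, the factor multiplying $s^{p-r-1}$ varies by a ratio of at most $2e^{\kappa_xs_*^2}\le2e^{p/4}$. Hence $\mathbb P(s\le\theta s_*)\le2e^{p/4}\theta^{p-r}$ for $0<\theta<1$.

Next, $\operatorname{dist}(u,\mathcal K)\ge s\operatorname{dist}(\omega,\mathcal K+\operatorname{span}b)$. The last distance is the length of the projection of $\omega$ onto a fixed subspace of dimension $\ell\ge p-2r\ge p/3$. Represent $\omega$ as a normalized Gaussian vector and use $\mathbb P(\chi_\ell^2\le\theta\ell)\le(e\theta)^{\ell/2}$. This shows that the length exceeds a small absolute constant except with probability $e^{-2p}/2$. Taking $\theta$ small in the bound for $s$ and applying (G4), we obtain
$$
\mathbb P\Big(x^\top(Y^\top Y)^{-1}x>C\,\frac{p+\kappa_x}p\Big)\le e^{-2p}. \tag{A.10}
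$$

**Step 3: bounding $\kappa_x$.** Let $\mathcal G$ be the event that Lemma 4.1 holds and $\|\Xi\|\le4\sqrt p$. Its probability is at least $1-2e^{-p}$. On $\mathcal G$, parts (a) and (c) together with (A.6) give
$$
\|(\bar S-M^*\bar H)y\|\le C\sqrt p\,\|y\|_{\bar H}\quad\text{for all }y. \tag{A.11}
$$
Define $T=DU^\top\bar HUD+pI$. For a unit vector $x$, put $t=\|x\|_T\ge\sqrt p$. We show that $\kappa_x\le Ct^2$ on $\mathcal G$.

Let $v\in\mathcal W$ be a unit vector. Then $M^*v=\langle v,u\rangle UDx$, so $\|M^*v\|_{\bar H}\le t$. By (A.11),
$$
|v^\top\bar Sy|\le Ct\,\|y\|_{\bar H}\quad\text{for all }y.
$$
Taking $y=UDx$ gives $|v^\top\bar SUDx|\le Ct^2$.

By (b), $\|v\|_{\bar H}\le t+\sqrt{L\tau}\le Ct\sqrt{\tau/p}$. Taking $y=v$ therefore gives $\|\bar S^{1/2}v\|^2\le Ct^2\sqrt{\tau/p}$. By (a),
$$
\|\Xi D^{1/2}x\|^2\le16p\,\|Dx\|\le Cpt/\sqrt\tau\le Ct^2\sqrt{p/\tau}.
$$
Hence $|v^\top\bar S^{1/2}\Xi D^{1/2}x|\le Ct^2$. Maximizing $v^\top\Omega x$ over $v$, we conclude that on $\mathcal G$
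$$
p+\kappa_x\le C\,x^\top Tx\quad\text{for every unit }x. \tag{A.12}
$$

**Step 4: all directions at once.** The matrix $T$ depends on $U$, so we cannot use it to choose a net. We use instead the following function of $(X,Q)$:
$$
T'=D^{1/2}Q^\top QD^{1/2}+\tau D^2+pI .
$$
On $\mathcal G$, part (b) and (A.11) give
$$
|y^\top(\bar H-\bar S)y|\le C\sqrt\tau\,\|y\|\,\|y\|_{\bar H}\le\tfrac12\|y\|_{\bar H}^2+C\tau\|y\|^2 .
$$
With (a), this yields $c\bar H\preceq\bar S+\tau I\preceq C\bar H$. Since $\|QD^{1/2}-\bar S^{1/2}UD\|\le4\sqrt p$, it follows that $cT\preceq T'\preceq CT$.

Apply (A.10) to $x=T'^{-1/2}z/\|T'^{-1/2}z\|$, for each $z$ in a fixed $1/4$-net of the unit sphere of $\mathbb R^r$. The total failure probability is at most $9^re^{-2p}\le e^{-p}$. Intersect with $\mathcal G$. By (A.12) and (G3), with probability at least $1-3e^{-p}$,
$$
(Y^\top Y)^{-1}\preceq\frac Cp\,T,\qquad\text{and hence}\qquad DY^\top YD\succeq cp\,\big(U^\top\bar HU+pD^{-2}\big)^{-1}. \tag{A.13}
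$$

**Step 5: counting eigenvalues.** Let $\varepsilon$ be the $j$-th largest of $\varepsilon_1,\dots,\varepsilon_r$. Let $a_1$ and $a_2$ be the smallest and largest indices with $\varepsilon_a\ge\varepsilon$. Then $a_2-a_1+1\ge j$ and $\mu_{a_2}\ge\varepsilon$. Since $\varepsilon\le1$, we also have $h_{a_1}+p\le2p/\varepsilon^2$.

By interlacing, the Rayleigh quotient of $U^\top\bar HU$ is at most $2p/\varepsilon^2$ on a subspace of $\mathbb R^r$ of codimension $a_1-1$. The Rayleigh quotient of $pD^{-2}$ is at most $p/\varepsilon^2$ on the span of the first $a_2$ coordinates. These two subspaces intersect in dimension at least $j$.

So (A.13) gives $s_j(YD)\ge c\varepsilon$. This holds for every $j\le r$, and (A.9) completes the proof. ∎

### A.6 Proof of Corollary 4.5

The upper bounds follow from $\varepsilon_a\le\psi_q$.

For the lower bounds, apply Theorem 4.4 with rank $\min\{r,\lfloor p/3\rfloor\}\ge r/5$ and all nonzero eigenvalues equal to $1/2$ in normalized units. Part (b) of Lemma 4.1 gives $h_1\le2L\tau$, so every $\varepsilon_a$ is at least $c\psi_p$. The lower bounds therefore hold with probability at least $1-4e^{-p}\ge3/4$ on average over $U$, and hence for some fixed $U$. ∎

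### A.7 Proof of Theorem 4.6

We use Lemma 5.4 of [21]: for $V,W\in\mathbb R^{p\times r}$ with $s_r(W)>0$,
$$
d^2(V,W)\le\frac{\|VV^\top-WW^\top\|_F^2}{2(\sqrt2-1)\,s_r(W)^2}. \tag{A.14}
$$

**Part 1.** The matrix $Z=VV^\top$ is stationary, so $\operatorname{rank}Z\le r_0\le k$ by Lemma 4.2. If $\operatorname{rank}Z=r_0$, that lemma gives $\Gamma(Z)\succeq0$.

Otherwise there is a unit vector $z\in\mathbb R^k$ with $Vz=0$. For every $u$ we have $(V+tuz^\top)(V+tuz^\top)^\top=Z+t^2uu^\top$. The second-order condition then gives $u^\top\Gamma(Z)u\ge0$.

In both cases $Z$ minimizes (3.1), so $Z=\hat M$. The bound on $d^2(V,V^*)$ follows from (A.14) and Theorem 4.3.

**Part 2.** Since $f(V)\ge\lambda\|V\|_F^2$, the starting points lie in a compact sublevel set. For small $\eta$ the iterates stay in this set, and each step decreases $f$ by at least $\frac\eta2\|\nabla f\|_F^2$. For an analytic function, bounded gradient iterates with this decrease converge to a critical point [1].

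For a $C^2$ function with $\ell$-Lipschitz gradient and $\eta<1/\ell$, the starting points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set [10]. Apply this to $f$ times a smooth compactly supported cutoff that equals $1$ near the sublevel set. The cutoff does not change the iterates. Hence the limit is second-order critical for almost every starting point.

**Part 3.** Since $\mu_r<1$, the hypothesis forces $\|A\|_F^2\ge C_\Lambda^2q$. When this constant is large enough, (a) gives $H\succ0$. Theorem 4.3 also gives $\|\hat M-M^*\|<\mu_r$, so $\operatorname{rank}\hat M=r$.

Let $\hat V$ be the factor of $\hat M$ nearest to $V$. Put $R=V-\hat V$, $\Delta=VV^\top-\hat M$ and $g=f(V)-\min f$. Since $\langle\hat\Gamma,\Delta\rangle\ge0$, inequality (A.14) gives
$$
g=\langle\hat\Gamma,\Delta\rangle+\tfrac12\|H^{1/2}\Delta\|_F^2\ge b\,\|R\|_F^2
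$$
for some $b>0$ depending on the data. Moreover,
$$
\langle\nabla f(V),R\rangle=\big\langle\hat\Gamma+\tfrac12(H\Delta+\Delta H),\ \Delta+RR^\top\big\rangle\ge g-\tfrac12\|H\|\,\|R\|_F^4 .
$$
Once $\|R\|_F^2\le b/\|H\|$, the right side is at least $g/2$, and therefore $\|\nabla f(V)\|_F^2\ge bg/4$. The iterates of Part 2 eventually stay in this region. From then on, each step multiplies $g$ by at most $1-\eta b/8$. Since $d^2(V,\hat V)\le g/b$, the convergence is linear. ∎
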